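# Fine-tuning Across a Regime Switch: Minimax Rates and the Cost of Freezing the Source Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source-model-augmented residual tuning (SMART) writes a target regression function as a simple function of a frozen source model. One of its motivating examples switches regime when the source model changes sign, but its theory requires a Lipschitz link. We determine the cost of the switch. For a $\beta$-smooth source function with margin exponent $\kappa$, we obtain the minimax excess risk, up to logarithms, on a range that includes all $\beta\kappa\le2$ and all integer $1/\kappa$. The exponent depends on the integer part of $1/\kappa$. On certain intervals of $\kappa$ and ranges of sample sizes, the rate is a product of powers of the two sample sizes. It is then polynomially faster than the rate from either sample alone, even without covariate shift. We attain the rate by editing the source model on a few data-selected cubes. We also show that a frozen model with a small trainable head cannot attain it in this regime.

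## 1 Introduction

Fine-tuning adapts a model trained on a large source sample to a task with few observations. In the SMART framework of Chai, Fan, Gao and Yin (2026), the target regression function is a simple function $h$ of a few covariates and of the source regression function $s$. They estimate $s$ from source data, freeze the estimate, and learn $h$ from target data. Their minimax theory assumes that $h$ is Lipschitz.

To illustrate the scope of the framework, they mention the regime switch $h=h_0\mathbf 1\{s>0\}$. Such a link arises when a risk score triggers an intervention, and their theorems do not cover it. The jump has two opposite effects. A small error in $s$ can cause a prediction error of order one. But a target observation near the switch also says much more about the sign of $s$ than a source observation does. It is therefore unclear that the source model should stay frozen.

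In this paper we quantify both effects. The solution has three components: an estimator that edits the source model locally, an oracle inequality in terms of the geometry of the switch, and a sharp bound on that geometry. The last is the main difficulty, because the zero set of a smooth function need not be a smooth surface.

### 1.1 Problem Formulation

We observe independent samples of sizes $n_P\ge1$ and $n_Q\ge4$, with covariates in $[0,1]^p$ and independent $N(0,1)$ noise:
$$y^P=s(x^P)+\epsilon^P,\qquad y^Q=g^Q(x^Q)+\epsilon^Q .$$

**Regression Functions.** For unknown sets $J^P,J\subset[p]$ of fixed sizes $d\ge2$ and $d_h\ge0$,
$$s(x)=g(x_{J^P}),\qquad g^Q(x)=h(x_J,s(x)),$$
$$h(z,s)=h_+(z,s)\mathbf 1\{s>0\}+h_-(z,s)\mathbf 1\{s\le0\}. \tag{1}$$
This is the sparse SMART model without latent factors, with a jump added. We call $h$ the *head*. The excess risk is $\mathcal E^Q(m)=\mathbb E|m(x^Q)-g^Q(x^Q)|^2$.

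We ask: *what is the minimax excess risk under (1), and can a frozen source model attain it?*

### 1.2 Preview of Main Results

Let $g$ be $\beta$-smooth and let $\gamma$ be the effective smoothness of $h_\pm$. Without the jump, the rate of Chai et al. (2026) is, up to logarithms,
$$(n_P+n_Q)^{-\frac{2\beta}{2\beta+d}}+n_Q^{-\frac{2\gamma}{2\gamma+1}}+\frac{\log p}{n_Q}.$$
Suppose that $\{|g|\le t\}$ has volume $O(t^\kappa)$. We show that the jump replaces the first term by an explicit function $\psi(n_P,n_Q)$, given in (4). For example, if $\beta=d=2$ and $\kappa=5/6$, then
$$\psi=\min\bigl\{n_P^{-5/18},\ n_P^{-1/6}n_Q^{-1/3},\ n_Q^{-2/3}\bigr\}. \tag{2}$$
The first entry is the rate of the frozen source model, and the last is the rate of training from scratch. The middle entry beats both when $n_Q^2\ll n_P\ll n_Q^3$. Pre-training here starts to help only at $n_P\gg n_Q^2$, compared with $n_P\gg n_Q$ for a Lipschitz head.

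### 1.3 Related Works

**Transfer Through a Link.** Du et al. (2017), Halconruy et al. (2026) and Chai et al. (2026) relate the target to the source through regular transformations, globally or on the cells of a tessellation. In (1) the discontinuity moves with the unknown source function. In classification, Cai and Wei (2021) and Reeve et al. (2021) obtain rates equal to the better of a transfer rate and a target-only rate.

**Gains from Combining Samples.** Hanneke and Kpotufe (2024) describe, through abstract moduli, when two samples beat either one alone. Zhou and Yang (2025) prove such a gain under singular covariate shift. Xiang, Zhou and Yang (2026) announce one for the linear link $g^Q(x)=\int_0^x s$, even with equal designs. Our link acts pointwise, and the gain comes from the geometry of a zero set.

**Set Estimation.** The rate $n^{-\beta/(\beta+d-1)}$ for a jump along a smooth graph is due to Korostelev and Tsybakov (1993). García and Petersen (2025) give recent results for graph boundaries. Plug-in rates under margin conditions are due to Audibert and Tsybakov (2007) and Rigollet and Vert (2009). We assume smoothness of $g$ only. To our knowledge, even the target-only rate, with its dependence on $\lfloor1/\kappa\rfloor$, is new.

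**Techniques.** Our estimator combines dyadic partitions (Donoho, 1999; Scott and Nowak, 2006) with complexity penalties (Barron and Cover, 1991). The geometric proof uses Vitushkin's counting method (Yomdin and Comte, 2004) and a sublevel argument of van der Corput type (Carbery, Christ and Wright, 1999). Its one-dimensional step is related to Ghisi and Gobbino (2013).

### 1.4 Notation and preliminaries

For a Euclidean set $S$, $|S|$ is its Lebesgue measure. A dyadic number is one of $1,\frac12,\frac14,\dots$. We write $\mathcal D_r$ for the partition of $[0,1]^d$ into dyadic cubes of side $r$, and $M_r(S)$ for the number of these cubes that meet $S$.

Let $\underline\beta=\lceil\beta\rceil-1$. The condition $\|g\|_\beta\le L$ means that all derivatives of order at most $\underline\beta$ are bounded by $L$, and those of order $\underline\beta$ are $(\beta-\underline\beta)$-Hölder with constant $L$. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $n_P,n_Q,p$ or the unknown functions. Put $\Lambda=\log(pn_Pn_Q)$.

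## 2 Model

### 2.1 Regime-switching transferability

Fix $\beta\ge1$, $0<\kappa\le1$, $\gamma>0$ and $L\ge1$.

**Assumption 1 (Design and smoothness).** The covariate $x^P$ is uniform, $x^Q$ has density at most $L$, and $\|g\|_\beta\le L$.

**Assumption 2 (Branches).** The functions $h_\pm$ belong to a known class $\mathcal H$ on $[0,1]^{d_h}\times[-L,L]$. Its members are bounded by $L$ and are $L$-Lipschitz in the last argument. For $t\le1$, it has a sup-norm $t$-net of log-cardinality at most $Lt^{-1/\gamma}$.

This includes the hierarchical composition classes of Chai et al. (2026), with bounded Hölder norms.

**Assumption 3 (Margin).** For all $t>0$, $|\{z\in[0,1]^d:|g(z)|\le t\}|\le Lt^\kappa$.

A Lipschitz function that changes sign cannot satisfy this with $\kappa>1$.

### 2.2 The rate function

Define
$$k=\lfloor1/\kappa\rfloor,\qquad b=\min\{k+1,\beta\}.$$
If $\beta\kappa>1$, then $1/b<\kappa\le1/k$, and we define $q\in(0,1]$ by $\kappa=q/k+(1-q)/b$. If $\beta\kappa\le1$, then $b=\beta$, and we set $q=0$. Put
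$$\theta=q\beta/k-(1-q)(d-1),$$
$$\ell_P=n_P^{-\frac1{2\beta+d}},\qquad \ell_1=n_Q^{-\frac1{d-1+\beta/b}},\qquad \ell_2=n_Q^{-\frac1{d-1+\beta/k}},$$
and
$$\Psi(\ell)=\begin{cases}\min\{\ell^{\beta\kappa},\ n_Q^{-1}\ell^{\beta\kappa-d}\},&\beta\kappa\le1,\\[2pt] \min\{\ell^{\beta\kappa},\ n_Q^{-(1-q)}\ell^\theta,\ n_Q^{-1}\ell^{1-d}\},&\beta\kappa>1.\end{cases} \tag{3}$$
In the first line the two entries cross at $\ell_1$. In the second line the three entries are active on $(0,\ell_1]$, $[\ell_1,\ell_2]$ and $[\ell_2,\infty)$, respectively. Hence $\psi(n_P,n_Q):=\sup_{\ell\le\ell_P}\Psi(\ell)$ equals
$$\psi=\begin{cases}\min\Bigl\{n_P^{-\frac{\beta\kappa}{2\beta+d}},\ n_Q^{-\frac{\beta\kappa}{d-1+\beta/b}}\Bigr\},&\theta\le0,\\[6pt] \min\Bigl\{n_P^{-\frac{\beta\kappa}{2\beta+d}},\ n_P^{-\frac{\theta}{2\beta+d}}n_Q^{-(1-q)},\ n_Q^{-\frac{\beta}{\beta+k(d-1)}}\Bigr\},&\theta>0.\end{cases} \tag{4}$$

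Our bounds match under the following condition.

**Condition 1.** Either $\kappa<1/b+1/\beta$, or $1/\kappa$ is an integer.

It holds whenever $\beta\kappa\le2$, and so for every $\kappa$ when $\beta\le2$. Proposition 1 shows that it cannot be dropped.

## 3 Methodology

### 3.1 Pre-training

Let $r$ be the largest dyadic number not exceeding $(\Lambda/n_P)^{1/(2\beta+d)}$. Among all functions $s'(x)=g'(x_{J'})$ with $|J'|=d$ and $\|g'\|_\beta\le L$, let $\hat s$ minimize
$$\max_{|U|=d}\ \max_{I\in\mathcal D_r}\Bigl|\frac1{n_Pr^d}\sum_{i}y_i^P\mathbf 1\{x^P_{i,U}\in I\}-\mathbb E\bigl[s'(x^P)\mid x^P_U\in I\bigr]\Bigr|. \tag{5}$$
Any other pre-trained model with the same sup-norm accuracy may be used instead.

### 3.2 Fine-tuning by sparse editing

For a constant $A$, let $\mathcal P$ be the set of polynomials in $d$ variables, of degree at most $\underline\beta$, with coefficients in $[-A,A]\cap n_Q^{-\beta}\mathbb Z$. For $I\in\mathcal D_\ell$, let $T_I$ be the Taylor polynomial of $g$ of degree $\underline\beta$ at the center of $I$. Fix $A=A(d,\beta,L)\ge L$ so large that, on $I$,
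$$|\partial^\alpha(g-T_I)|\le A\ell^{\beta-|\alpha|}\qquad(|\alpha|\le\underline\beta), \tag{6}$$
and, if $\ell\ge1/n_Q$, some member of $\mathcal P$ is within $A\ell^\beta$ of $g$. The latter is obtained by rounding $T_I$.

A *$K$-edit* of $\hat s$ is specified by a set $U$ of $d$ coordinates, disjoint dyadic cubes $I_1,\dots,I_K$ of side at least $1/n_Q$, and polynomials $T_1,\dots,T_K\in\mathcal P$. It is the function $\tilde s$ equal to $T_i(x_U)$, truncated to $[-L,L]$, when $x_U\in I_i$, and to $\hat s(x)$ elsewhere.

Let $\mathcal N\subset\mathcal H$ be the net of Assumption 2 with radius $n_Q^{-\gamma/(2\gamma+1)}$. Our estimator $\hat m$ is the function $h'(x_{J'},\tilde s(x))$ that minimizes
$$\sum_{j=1}^{n_Q}\bigl\{y_j^Q-h'(x^Q_{j,J'},\tilde s(x_j^Q))\bigr\}^2+\lambda K\log(pn_Q). \tag{7}$$
The minimum is over heads $h'$ with branches in $\mathcal N$, sets $J'$ of size $d_h$, and $K$-edits with $K\ge0$. Here $\lambda$ is a sufficiently large constant.

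Taking $K=0$ keeps the source model frozen. Step (7) only evaluates $\hat s$, and it uses neither $\kappa$ nor the accuracy of $\hat s$. We make no claim of computational efficiency.

## 4 Theory for the switching set

An approximation of $g$ at scale $\ell$ can have the wrong sign only on $E_\ell=\{|g|\le A\ell^\beta\}$. In each cube we may accept this error or pay about $1/n_Q$ for a further edit. This suggests the quantity
$$\Delta_g(\ell)=\sum_{I\in\mathcal D_\ell}\min\{|I\cap E_\ell|,\ 1/n_Q\}.$$

**Theorem 1 (Geometry of the switch).** Suppose that $\|g\|_\beta\le L$ and that Assumption 3 and Condition 1 hold. Then, for every dyadic $\ell$,
$$\Delta_g(\ell)\lesssim(\log n_Q)^2\,\Psi(\ell).$$
Without Condition 1, this holds with $\Psi(\ell)+\min\{\ell^{\beta\kappa},n_Q^{-1}\ell^{2-d-\varepsilon}\}$ in place of $\Psi(\ell)$, for any fixed $\varepsilon\in(0,1)$.

The integer $k$ appears because the margin condition lets $g$ vanish to order $k$ along a whole hypersurface, but to order $b$ only along a small patch. Smoothness rules out the fractional orders in between.

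## 5 Theory for regression fine-tuning

### 5.1 Oracle-type upper bound

The first bound needs no margin condition. Write $\Delta^h=n_Q^{-2\gamma/(2\gamma+1)}+d_h\log p/n_Q$.

**Theorem 2 (Oracle-type bound).** Let Assumptions 1 and 2 hold. Let $\hat s$ be any fixed function with values in $[-L,L]$ and $\|\hat s-s\|_\infty\le\delta$, where $\delta>0$. Let $\ell_0$ be the smallest dyadic number that is at least $\min\{\delta^{1/\beta},n_Q^{-1/(2\beta+d)}\}$. Then
$$\mathbb E\,\mathcal E^Q(\hat m)\lesssim\log(pn_Q)\Bigl\{\ell_0^{2\beta}+\log n_Q\cdot\max_{\ell\le\ell_0}\Delta_g(\ell)\Bigr\}+\Delta^h .$$

### 5.2 Optimal bounds under the margin condition

**Theorem 3 (Optimal rate).** Under Assumptions 1–3 and Condition 1, the estimator defined by (5) and (7) satisfies
$$\mathbb E\,\mathcal E^Q(\hat m)\lesssim\Lambda^5\,\psi(n_P,n_Q)+n_Q^{-\frac{2\gamma}{2\gamma+1}}+\frac{d_h\log p}{n_Q}.$$

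The source-only and target-only rates are $\psi(n_P,1)$ and $\psi(1,n_Q)$. By (4), $\psi$ can be of smaller order than both exactly when $\theta>0$ and $q<1$. Equivalently, $\beta\kappa>1$ and
$$\frac{d-1+\beta/b}{k(d-1)+\beta}<\kappa<\frac1k. \tag{8}$$
The gain occurs for $\ell_1\ll\ell_P\ll\ell_2$. In this range the two samples locate different parts of the switch. Where $g$ is steep, the uncertain band is thin and the source model is kept. Where $g$ is flat, the band contains enough target observations to correct it.

### 5.3 Minimax optimal lower bound

In this subsection both designs are uniform, $J^P=[d]$ is known, and the head is known to be $\mathbf 1\{s>0\}$. Suprema are over all $g$ with $\|g\|_\beta\le L$ that satisfy Assumption 3, where $L\ge L_0(d,\beta,\kappa)$.

An estimator has *budget* $B$ if, for each value of the source sample, it can return at most $e^B$ different functions. A frozen model with a fixed head has budget zero. A frozen model with a head of $D$ trainable parameters, each stored to $O(\log n_Q)$ digits, has budget $O(D\log n_Q)$.

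**Theorem 4 (Minimax lower bound and cost of freezing).** Suppose that $\kappa\le1/b+(d-1)/\beta$ or that $1/\kappa$ is an integer. This is implied by Condition 1. There is $c>0$ such that:

1. Every estimator $m$ satisfies $\sup_g\mathbb E\,\mathcal E^Q(m)\ge c\,\psi(n_P,n_Q)$.
2. For every real $n\ge1$, every estimator $m$ with budget at most $c\,n\,\psi(n_P,n)$ satisfies $\sup_g\mathbb E\,\mathcal E^Q(m)\ge c\,\psi(n_P,n)$, however large $n_Q$ is.

Part 1 matches the first term of Theorem 3 up to logarithms. The other two terms are the usual costs of learning an unknown head. They are already present when $g\equiv1$; compare Theorem 4 of Chai et al. (2026).

Beyond Condition 1, singularities of codimension two can change the exponent. Let
$$\ell_3=n_Q^{-1/(d-2+\beta\kappa)},\qquad \psi'=\min\{\ell_P,\ell_3\}^{\beta\kappa}.$$

**Proposition 1 (Cusps).** Let $\beta\kappa>1$. Without Condition 1, Theorem 3 holds with $\psi+n_Q^\varepsilon\psi'$ in place of $\psi$, for any fixed $\varepsilon\in(0,1)$. If $\kappa=1/m_1+1/m_2$ for integers $m_1,m_2\le\beta$, then every estimator has worst-case risk at least $c\psi'$.

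For example, at $\kappa=\frac12+\frac13$ formula (4) is correct for $\beta<3$. It fails for $\beta>3$, because then $\ell_3\gg\ell_1$, and $\psi'$ is polynomially larger than $\psi$ when $\ell_P=\ell_3$. We do not determine the exponent for every pair $(\beta,\kappa)$ outside Condition 1.

## 6 Worked Examples

**Cost of freezing.** In (2), take $n_P=n_Q^{12/5}$. Either sample alone gives the rate $n_Q^{-2/3}$, while together they give $n_Q^{-11/15}$. Theorem 4 with $n=n_Q^{4/5}$ shows that no estimator with budget $o(n_Q^{2/15})$ improves on the order $n_Q^{-2/3}$. Polynomially many parameters must be updated, although the head is known.

**Dependence on the margin.** For $d=2$ and $\beta=3$, $\psi$ is the minimum of $n_P^{-3\kappa/8}$ and the entries in the relevant row.

| Margin exponent | Target-only rate | Product term |
|---|---|---|
| $0<\kappa\le2/5$ | $n_Q^{-3\kappa/2}$ | none |
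| $2/5<\kappa<1/2$ | $n_Q^{-3/5}$ | $n_P^{-(15\kappa-6)/8}\,n_Q^{-(3-6\kappa)}$ |
| $1/2\le\kappa\le5/8$ | $n_Q^{-6\kappa/5}$ | none |
| $5/8<\kappa<5/6$ | $n_Q^{-3/4}$ | $n_P^{-(8\kappa-5)/8}\,n_Q^{-(2-2\kappa)}$ |

The target-only exponent alternately rises and stays constant as $\kappa$ grows. Combining the samples gives a gain exactly on the intervals where it is constant.

# Appendix

**Overview of Appendix.** Section A proves the geometric bound and Section B the statistical results. The lemmas stated in both sections are proved in Section C. Sums over scales run over dyadic numbers.

## A Proofs for the switching set in Section 4

### A.1 Technical lemmas

Let $\|g\|_\beta\le L$ and let Assumption 3 hold. Fix a dyadic $\ell$, and write
$$\eta=\ell^\beta,\qquad E=E_\ell,\qquad u=n_Q^{-1}\ell^{1-d}.$$

**Lemma 1.** If $w\ge\ell$ and $W$ is a union of $m$ cubes of $\mathcal D_w$, then
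$$M_\ell(E\cap W)\lesssim\log(2/\ell)\,\ell^{1-d}\Bigl(mw^{d-1}+\sum_{\ell\le R\le w}R^{\beta\kappa-1}\Bigr).$$

For the next two lemmas let $\beta\kappa>1$, so that $k<b\le\beta$. For $w\in[\eta^{1/b},1]$ define
$$F_w=\{x:|\partial^\alpha g(x)|\le Aw^{b-|\alpha|}\text{ for all }|\alpha|\le k\},\qquad \rho(w)=w(\eta/w^b)^{1/k}.$$
The sets $F_w$ increase to $F_1=[0,1]^d$. The function $\rho$ decreases from $\eta^{1/b}$ to $\eta^{1/k}$. Since $q/k=(b\kappa-1)/(b-k)$,
$$\rho(w)\,w^{b\kappa-1}=\rho(w)^{1-q}\eta^{q/k}. \tag{9}$$

The lemmas say that few cubes meet $E\cap F_w$, and that $E$ is thin outside $F_w$.

**Lemma 2.** For dyadic $w\in[\eta^{1/b},1]$ and fixed $\varepsilon\in(0,1)$,
$$M_\ell(E\cap F_w)\lesssim\log(2/\ell)\,\ell^{1-d}(w^{b\kappa-1}+\ell^{1-\varepsilon}).$$

**Lemma 3.** For $w\in[\eta^{1/b},1]$ and $I\in\mathcal D_\ell$, we have $|(I\cap E)\setminus F_w|\lesssim\rho(w)\ell^{d-1}$.

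### A.2 Proof of Theorem 1

The margin condition gives $\Delta_g(\ell)\le|E|\lesssim\ell^{\beta\kappa}$, which settles $\ell\le\ell_1$. For $\ell>\ell_1$ we have $\log(2/\ell)\lesssim\log n_Q$. Lemma 1 with $w=m=1$ gives
$$\Delta_g(\ell)\le M_\ell(E)/n_Q\lesssim(\log n_Q)^2\,n_Q^{-1}\ell^{\min\{1,\beta\kappa\}-d}.$$
These two bounds settle the cases $\beta\kappa\le1$, $q=1$ and $\ell\ge\ell_2$.

It remains to treat $\beta\kappa>1$, $q<1$ and $\ell_1<\ell<\ell_2$. Here $\eta^{1/k}<u<\eta^{1/b}$ and $\Psi(\ell)=u^{1-q}\eta^{q/k}$. Solve $\rho(w_*)=u$, and take the dyadic $w_0\in[w_*,2w_*)$. For every $I\in\mathcal D_\ell$,
$$\min\{|I\cap E|,1/n_Q\}\le u\ell^{d-1}\mathbf 1\{I\cap E\cap F_{w_0}\ne\emptyset\}+\sum_{w_0\le w<1}|(I\cap E\cap F_{2w})\setminus F_w|.$$
Sum over $I$ and apply Lemmas 2 and 3:
$$\Delta_g(\ell)\lesssim\log n_Q\Bigl\{u(w_*^{b\kappa-1}+\ell^{1-\varepsilon})+\sum_{w_0\le w<1}\rho(w)(w^{b\kappa-1}+\ell^{1-\varepsilon})\Bigr\}.$$
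The sum has $O(\log n_Q)$ terms, each with $\rho(w)\le u$. By (9),
$$\Delta_g(\ell)\lesssim(\log n_Q)^2\{\Psi(\ell)+u\ell^{1-\varepsilon}\}.$$
Together with $\Delta_g(\ell)\lesssim\ell^{\beta\kappa}$, this proves the second assertion.

Under Condition 1 we may take $1-\varepsilon=\beta(\kappa-1/b)\in(0,1)$. Then $u\ell^{1-\varepsilon}=u\eta^{\kappa-1/b}\le uw_*^{b\kappa-1}=\Psi(\ell)$. ∎

## B Proofs for the fine-tuning estimator in Section 5

### B.1 Technical lemmas

**Lemma 4.** Under Assumption 1, the estimator (5) satisfies $\|\hat s-s\|_\infty\lesssim(\Lambda/n_P)^{\beta/(2\beta+d)}$ with probability at least $1-e^{-\Lambda}$.

A *hypercube* is a family $g_\omega=g_0+\sum_{i=1}^N\omega_if_i$, indexed by $\omega\in\{0,1\}^N$, with three properties:

- Every $g_\omega$ satisfies $\|g_\omega\|_\beta\le L_0$ and Assumption 3 with constant $L_0$.
- The functions $f_i\le0$ have disjoint supports.
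- The sets $V_i=\{g_0>0\ge g_0+f_i\}$ have a common volume $\nu$.

**Lemma 5.** Under the hypothesis of Theorem 4, for all real $n_P,n_Q\ge1$ there is a hypercube with
$$n_P\|f_i\|_2^2\le\tfrac1{10},\qquad n_Q\nu\le\tfrac1{10},\qquad N\nu\gtrsim\psi(n_P,n_Q).$$
If $\kappa=1/m_1+1/m_2$ as in Proposition 1, the same holds with $\psi'$ in place of $\psi$, without the hypothesis of Theorem 4.

### B.2 Proof of Theorem 2

**Step I: Bound the stochastic error.** For a candidate $f$ in (7) with $K$ edits, put
$$\pi(f)=\log(2|\mathcal N|^2p^{d_h})+\tfrac14\lambda K\log(pn_Q).$$
There are at most $(pn_Q)^{CK}$ different $K$-edits. Hence $\sum_fe^{-\pi(f)}\le1$ for large $\lambda$.

Let $Z_f$ be the residual sum of squares of $f$ minus that of $g^Q$. Integrating out the noise and using $|f-g^Q|\le2L$ gives
$$\mathbb Ee^{-Z_f/4}=\bigl(\mathbb Ee^{-(f-g^Q)^2/8}\bigr)^{n_Q}\le e^{-cn_Q\mathcal E^Q(f)}.$$
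Therefore $\mathbb E\sum_f\exp\{cn_Q\mathcal E^Q(f)-Z_f/4-\pi(f)\}\le1$. Keep the term $f=\hat m$ and apply Jensen's inequality. Since $\hat m$ minimizes $Z_f/4+\pi(f)$ and $\mathbb EZ_f=n_Q\mathcal E^Q(f)$,
$$\mathbb E\,\mathcal E^Q(\hat m)\lesssim\min_f\{\mathcal E^Q(f)+\pi(f)/n_Q\}. \tag{10}$$

**Step II: Construct an edit.** Call $I\in\mathcal D_\ell$ heavy if $|I\cap E_\ell|>1/n_Q$. Starting from $\mathcal D_{\ell_0}$, split heavy cubes into their $2^d$ children until none is left.

A heavy cube has side greater than $n_Q^{-1/d}$. So $O(\log n_Q)$ scales occur, and every child has side at least $1/n_Q$. Let $\Sigma$ be the sum of $\Delta_g(\ell)$ over the scales that occur. At most $n_Q\Sigma$ cubes are split. The final cubes are not heavy, so their volumes $|I\cap E_\ell|$, with $\ell$ the side of $I$, sum to at most $\Sigma$.

Take $U=J^P$. On each final cube of side $\ell<\ell_0$, insert a polynomial of $\mathcal P$ within $A\ell^\beta$ of $g$. If $\delta\le\ell_0^\beta$, keep $\hat s$ on the final cubes of side $\ell_0$. Otherwise $\ell_0\ge n_Q^{-1/(2\beta+d)}$, and we edit these cubes too. There are then at most $\ell_0^{-d}\le n_Q\ell_0^{2\beta}$ of them. In both cases
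$$K\le n_Q(2^d\Sigma+\ell_0^{2\beta}).$$

**Step III: Bound the approximation error.** Over each final cube of side $\ell$ we have $|\tilde s-s|\le A\ell^\beta$. So $\mathbf 1\{\tilde s>0\}$ and $\mathbf 1\{s>0\}$ differ on a set of volume at most $\Sigma$, which has target probability at most $L\Sigma$.

Use the true $J$ and the members of $\mathcal N$ nearest to $h_\pm$. The resulting candidate has $\mathcal E^Q(f)\lesssim\Sigma+\ell_0^{2\beta}+\Delta^h$. Substitution in (10) completes the proof. ∎

### B.3 Proof of Theorem 3

The failure event of Lemma 4 contributes $O(1/n_Q)$. Off that event, apply Theorem 2 conditionally on the source data. We have $\ell_0\lesssim\Lambda^{1/(2\beta+d)}\ell_*$, where $\ell_*=\max\{n_P,n_Q\}^{-1/(2\beta+d)}$.

All exponents of $\ell$ in (3) are at most $\beta$, so $\Psi(t\ell)\le t^\beta\Psi(\ell)$ for $t\ge1$. Theorem 1 therefore gives $\max_{\ell\le\ell_0}\Delta_g(\ell)\lesssim\Lambda^3\psi$.

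Also $\Psi(\ell)\ge\min\{\ell^\beta,n_Q^{-1}\ell^{1-d}\}$ for $\ell\le1$. Since $n_Q^{-1}\ge\ell_*^{2\beta+d}$ and $d\ge2$, this gives $\psi\ge\Psi(\ell_*^2)\ge\ell_*^{2\beta}$. Hence $\ell_0^{2\beta}\lesssim\Lambda\psi$. Insert both bounds in Theorem 2. ∎

### B.4 Proof of Theorem 4

Draw $\omega$ uniformly from a hypercube. The target function is $\mathbf 1\{g_0>0\}-\sum_i\omega_i\mathbf 1_{V_i}$. Given an estimator $m$, choose $\hat\omega_i\in\{0,1\}$ so that $1-\hat\omega_i$ is nearest to $m$ in $L_2(V_i)$. Each wrong bit costs at least $\nu/4$ in excess risk.

Suppose that the mutual information between $\omega$ and $m$ is at most $N/10$. Apply Fano's inequality to each of the independent bits and use concavity. The average error probability then has binary entropy at least $\log2-1/10$, so it exceeds $1/4$. The Bayes risk is therefore at least $N\nu/16$.

For part 1, use Lemma 5. Mutual information is at most the largest Kullback–Leibler divergence from the law at $\omega=0$. That divergence is at most $\frac12\sum_i(n_P\|f_i\|_2^2+n_Q\nu)\le N/10$.

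For part 2, use Lemma 5 with $n$ in place of $n_Q$. The source sample carries information at most $N/20$. Given that sample, $m$ has entropy at most $B$. Since $N\ge10nN\nu\gtrsim n\psi(n_P,n)$, a small $c$ ensures $B\le N/20$. ∎

### B.5 Proof of Proposition 1

The extra term in Theorem 1 is at most $\ell^{\beta\kappa}$ for $\ell\le\ell_3$. For $\ell\ge\ell_3$ it is at most $\ell_3^{\beta\kappa-\varepsilon}\le n_Q^\varepsilon\ell_3^{\beta\kappa}$. The upper bound now follows as in Section B.3. The lower bound follows from Section B.4 and the last assertion of Lemma 5. ∎

## C Proofs of auxiliary results

### C.1 Proof of Lemma 1

Fix a large constant $C_1$. By the margin condition, at most $O(\ell^{\beta\kappa-d})$ cubes $I\in\mathcal D_\ell$ have $\sup_I|g|\le C_1\eta$. The term $R=\ell$ accounts for them. If $\beta=1$, no other cube meets $E$, so assume $\beta>1$.

Suppose that $I$ meets $E$ and $t:=\sup_I|g|>C_1\eta$. By (6), $T_I$ oscillates by at least $t/2$ on $I$. Equivalence of norms on polynomials modulo constants gives $\int_I|\nabla T_I|\gtrsim t\ell^{d-1}$. Also $\int_I|\nabla(g-T_I)|\lesssim\eta\ell^{d-1}$. So, for large $C_1$,
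$$\int_I\frac{|\nabla g|}{|g|+\eta}\gtrsim\ell^{d-1}. \tag{11}$$

We next bound this integral over $W$. Let $f$ be the restriction of $g$ to an axis-parallel segment crossing one of the $m$ cubes. Call an interval *oscillating* if $f'$ has at least $\underline\beta$ distinct zeros in it. On such an interval of length $R$, Rolle's theorem gives a zero of each of $f',\dots,f^{(\underline\beta)}$. Hence $|f'|\le LR^{\beta-1}$ there.

Bisect the segment repeatedly, splitting an interval of length $R$ if it is oscillating and $\min(|f|+\eta)<R^\beta$ on it. A split interval has $R>\ell$, and $|f|\le(1+L)R^\beta$ throughout it. So the number of final intervals is at most
$$1+\sum_{\ell<R\le w}R^{-1}\bigl|\{|f|\le(1+L)R^\beta\}\bigr|.$$

Each final interval contributes $O(\log(2/\ell))$ to $\int|f'|/(|f|+\eta)$. Indeed, either $f$ has at most $\underline\beta$ monotone pieces on it, or $|f'|\le LR^{\beta-1}$ and $|f|+\eta\ge R^\beta$ on it.

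Integrate over the segments, sum over the $d$ directions, and use the margin condition:
$$\int_W\frac{|\nabla g|}{|g|+\eta}\lesssim\log(2/\ell)\Bigl(mw^{d-1}+\sum_{\ell<R\le w}R^{\beta\kappa-1}\Bigr).$$
Comparison with (11) proves the lemma. ∎

### C.2 Proof of Lemma 2

Taylor's formula of order $k$ has a remainder of order $b$. Consequently, for $v\le1$,
$$|\partial^\alpha g(x)|\le3Av^{b-|\alpha|}\ \text{ for all }|\alpha|\le k\quad\Longrightarrow\quad|g(x')|\le Cv^b\ \text{ for }\|x'-x\|_\infty\le v. \tag{12}$$

**Case 1: $w\ge\ell$.** By (12) and the margin condition, $M_w(F_w)\lesssim w^{b\kappa-d}$. Apply Lemma 1 to the cubes of $\mathcal D_w$ that meet $F_w$. The geometric sum is $O(w^{\beta\kappa-1})$, and $w^{\beta\kappa-1}\le w^{b\kappa-1}$.

**Case 2: $w<\ell$.** Since $w\ge\ell^{\beta/b}$, we now have $b<\beta$.

We first prove a form of Vitushkin's bound. Let $S$ lie in a cube of side $R$ and be defined by a bounded number of non-strict polynomial inequalities of bounded degree. Let $\Pi_i$ be projection along the $i$th axis. Then, for dyadic $r\le R$,
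$$M_r(S)\lesssim r^{-d}|S|+r^{1-d}\sum_i|\Pi_iS|+(R/r)^{d-2}. \tag{13}$$
We use Milnor's (1964) theorem that such a set, and its intersection with any affine subspace, has a bounded number of connected components.

It suffices to count the closed cubes that meet $S$ in a uniformly shifted $r$-grid. Each line meets $S$ in boundedly many intervals. So the first two terms of (13) bound the expected number of grid edges meeting $S$.

If a cube meets $S$ but none of its edges does, take a face of least dimension $j\ge2$ that meets $S$. Its relative interior contains a whole component of the intersection of $S$ with its $j$-plane. There are $O((R/r)^{d-j})$ relevant grid planes, each with boundedly many components. This proves (13).

Now put $a(r)=r^{d-1}M_r(F_w)$ and $\sigma=\min\{1-\varepsilon,\beta(\kappa-1/b)\}$. Let $H$ be a large power of two. Consider a dyadic $r\ge\ell$ for which $R=Hr$ satisfies $R\le1$ and $R^{\beta/b}\le r$. These two inequalities hold for all $r$ below a constant $r_0(H)$. Set $v=\max\{w,R^{\beta/b}\}\le r$.

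For each $I\in\mathcal D_R$ meeting $F_w$, define
$$S_I=\{x\in\bar I:|\partial^\alpha T_I(x)|\le2Av^{b-|\alpha|}\text{ for all }|\alpha|\le k\}.$$
We have $R^{\beta-j}\le v^{b-jb/\beta}\le v^{b-j}$ for $0\le j\le k$. By (6), $S_I$ therefore contains $F_w\cap I$, and (12) applies at every point of $S_I$.

Every axis-parallel line through $S_I$ thus contains a segment of length $v$ in $\bar I\cap\{|g|\le Cv^b\}$. So both $|S_I|$ and $v|\Pi_iS_I|$ are at most $|I\cap\{|g|\le Cv^b\}|$. Sum (13) over $I$, and use $v\le r$ and the margin condition. With $C_2$ independent of $H$,
$$a(r)\le C_2\{v^{b\kappa-1}+a(Hr)/H\}\le C_2\{w^{b\kappa-1}+(Hr)^\sigma+a(Hr)/H\}.$$

Choose $H$ with $C_2H^{\sigma-1}\le1/2$. We claim that $a(r)\le C_3(w^{b\kappa-1}+r^\sigma)$ for all dyadic $r\ge\ell$. For $r\ge r_0$ this holds with a large $C_3$, because $a(r)\le1/r$. The recursion extends it to smaller $r$ once $C_3\ge2C_2H^\sigma$.

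Finally take $r=\ell$, and note that $\ell^\sigma\le\ell^{1-\varepsilon}+\eta^{\kappa-1/b}\le\ell^{1-\varepsilon}+w^{b\kappa-1}$. ∎

### C.3 Proof of Lemma 3

Write $\rho=\rho(w)$. The claim is trivial if $\rho\ge\ell/2$, so assume $\rho<\ell/2$.

Let $x\in(I\cap E)\setminus F_w$. Since $|g(x)|\le A\eta\le Aw^b$, some $\alpha$ with $1\le j=|\alpha|\le k$ satisfies
$$|\partial^\alpha g(x)|>Aw^{b-j}\ge A\eta\rho^{-j}.$$
Put $t_i=2A\eta(4\rho)^{-i}$. By (6), $|T_I(x)|\le t_0$ and $|\partial^\alpha T_I(x)|>A\eta\rho^{-j}/2\ge t_j$. Passing from $0$ to $\alpha$ one derivative at a time, we find a multi-index $\alpha'$ and a coordinate $i$ with
$$|\partial^{\alpha'}T_I(x)|\le t_{|\alpha'|},\qquad|\partial_i\partial^{\alpha'}T_I(x)|>t_{|\alpha'|}/(4\rho).$$

On a line parallel to the $i$th axis, these two inequalities define boundedly many intervals. On each of them $\partial^{\alpha'}T_I$ is monotone, so its length is at most $8\rho$. Integrate over the lines and sum over the finitely many pairs $(\alpha',i)$. ∎

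### C.4 Proof of Lemma 4

We may assume $r<1/\lceil\beta\rceil$, since otherwise the bound $2L$ suffices. Bernstein's inequality and a union bound over at most $p^dr^{-d}$ pairs $(U,I)$ show that, with probability at least $1-e^{-\Lambda}$, the criterion (5) at $s$ is at most
$$C\sqrt{\Lambda/(n_Pr^d)}+C\Lambda/(n_Pr^d)\lesssim r^\beta.$$
The same then holds at $\hat s$.

Let $\xi=\hat s-s$ and $\xi_U=\mathbb E[\xi(x^P)\mid x_U^P]$. For $|U|=d$, we have $\|\xi_U\|_\beta\le2L$, and all averages of $\xi_U$ over cubes of $\mathcal D_r$ are $O(r^\beta)$.

Consider a cubical block of $\lceil\beta\rceil^d$ such cubes. There $\xi_U$ is within $O(r^\beta)$ of a polynomial of degree $\underline\beta$. Such a polynomial is determined by its averages over these cubes. In one dimension this holds because zero averages force $\lceil\beta\rceil$ roots, and the general case follows by tensor products. Equivalence of norms now gives $\|\xi_U\|_\infty\lesssim r^\beta$.

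Let $\hat J$ be the set of coordinates used by $\hat s$. Independence of the coordinates gives $\xi=\xi_{J^P}+\xi_{\hat J}-\xi_{J^P\cap\hat J}$. The last term is a conditional expectation of the first, so all three are $O(r^\beta)$. ∎

### C.5 Proof of Lemma 5

It suffices to obtain constants in place of $1/10$. Indeed, multiplying both sample sizes by a constant changes $\psi$ and $\psi'$ by bounded factors.

In Cases 1 and 2, take $\ell=\min\{\ell_P,\ell_2\}$ if $\theta>0$, and $\ell=\min\{\ell_P,\ell_1\}$ otherwise. Then $\psi=\Psi(\ell)$. Keep the notation $\eta=\ell^\beta$ and $u=n_Q^{-1}\ell^{1-d}$.

The functions $\phi_i$ below are copies of one smooth bump, rescaled to have support inside disjoint cubes of side $\ell$. The bump has range $[0,1]$, and $1/2$ is a regular value of it. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. In each construction, scaling gives $\|g_\omega\|_\beta\lesssim1$ and $\|f_i\|_2^2\lesssim\ell^{2\beta+d}\le1/n_P$. It remains to check the margin condition for $t\le1$ and to compute $\nu$ and $N\nu$.

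**Case 1: $\beta\kappa\le1$.** Let $a=\eta^\kappa\ge\ell$. Place $N\asymp a\ell^{-d}$ bumps in $\{x_1\le a\}$, and set
$$g_0=\eta+(x_1-a)_+^{1/\kappa},\qquad f_i=-2\eta\phi_i.$$
For $t<\eta/2$, the set $\{|g_\omega|\le t\}$ lies in $\bigcup_i\{|1-2\phi_i|\le t/\eta\}$. Its volume is $O(at/\eta)=O(t^\kappa)$. For $t\ge\eta/2$, it lies in $\{x_1\le a+t^\kappa\}$, which also has volume $O(t^\kappa)$. Moreover $\nu\asymp\ell^d\le1/n_Q$ and $N\nu\asymp\eta^\kappa=\psi$.

**Case 2: $\beta\kappa>1$.** If $\kappa=1/k$, take $w=1$. Otherwise choose $w\in[\eta^{1/b},1]$ with $\rho(w)=\min\{u,\eta^{1/b}\}$, which is possible because $\ell\le\ell_2$. In both cases $\rho=\rho(w)$ satisfies $\rho\le\min\{u,w,\ell\}$, and (9) gives $\rho w^{b\kappa-1}=\Psi(\ell)$.

Let $a=w^{(b\kappa-1)/(d-1)}$. The hypothesis of Theorem 4 gives $\ell\le a\le1$. Write $x=(x_1,x')$ and place $N\asymp(a/\ell)^{d-1}$ bumps $\phi_i(x')$ in $[0,a]^{d-1}$. Set
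$$G(t)=w^{b-k}t^k+t^b,\qquad g_0=G(x_1)+\sum_{j\ge2}(x_j-a)_+^\beta,\qquad f_i=-\eta\,\chi(x_1/\ell)\,\phi_i(x').$$
The Hölder norm of $G$ is bounded because $b$ is an integer or equals $\beta$.

The function $G$ is convex with $G(0)=0$, and each $f_i$ is nondecreasing in $x_1$. Hence $g_\omega(x_1+z,x')-g_\omega(x_1,x')\ge G(z)$ for $z\ge0$. Each $x_1$-section of $\{|g_\omega|\le t\}$ therefore has length at most
$$G^{-1}(2t)\lesssim w\min\{(t/w^b)^{1/k},(t/w^b)^{1/b}\}\le\min\{w^{1-b\kappa}t^\kappa,\ t^{1/b}\}.$$
If $\kappa=1/k$, this is the margin condition. Otherwise, note that the section is empty unless $x'\in[0,a+t^{1/\beta}]^{d-1}$. Thus
$$|\{|g_\omega|\le t\}|\lesssim\bigl(w^{b\kappa-1}+t^{(d-1)/\beta}\bigr)G^{-1}(2t)\lesssim t^\kappa+t^{1/b+(d-1)/\beta}\lesssim t^\kappa.$$

On $[0,\rho]$ we have $\eta(t/\rho)^k\le G(t)\le2\eta(t/\rho)^k$. It follows that $V_i\subset\{x_1\le\rho\}$ and $\nu\asymp\rho\ell^{d-1}\le1/n_Q$. Hence $N\nu\asymp\rho w^{b\kappa-1}=\psi$.

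**Case 3: $\kappa=1/m_1+1/m_2$.** Take $\ell=\min\{\ell_P,\ell_3\}$ and $N\asymp\ell^{2-d}$ bumps in the variables $x_3,\dots,x_d$. If $d=2$, take $N=1$ and $\phi_1=1$. Set
$$g_0=x_1^{m_1}+x_2^{m_2},\qquad f_i=-\tfrac12\eta\,\chi(x_1/\ell)\,\chi(x_2/\ell)\,\phi_i .$$
By scaling, $\{g_0\le t\}$ has area $Ct^\kappa$ in the positive quadrant.

Fix $x_3,\dots,x_d$. Outside $[0,\ell]^2$ we have $g_0\ge\eta$, so $g_\omega\ge g_0/2$. Inside it, $g_\omega=g_0-z$ for a constant $z\ge0$. The area of $\{|g_\omega|\le t\}$ there is at most $C\{(z+t)^\kappa-(z-t)_+^\kappa\}\le C(2t)^\kappa$. The margin condition follows.

Finally, $\nu\asymp\eta^\kappa\ell^{d-2}\le1/n_Q$ and $N\nu\asymp\eta^\kappa=\psi'$. ∎
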